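# Noisy Labels without Unbiased Estimators: Depth Determines the Statistical Query Complexity of Cost-Sensitive One-versus-Rest Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cost-sensitive multiclass learning under class-conditional label noise when the noise matrix may be singular, so that losses need not have unbiased estimators. Each class is assumed to be linearly separable from the rest. The instance distribution is otherwise arbitrary, and the margin may be exponentially small. For every fixed, known noise matrix, cost matrix and target risk, we determine the statistical query complexity in dimension $d$ up to an absolute constant in the exponent. It is $d^{\Theta(\tau)}$, where $\tau$ is a Tukey depth computed from the rows of the noise matrix, and it is superpolynomial when $\tau=\infty$. The upper bound is attained by an algorithm with running time of the same form, built from label-dependent costs. For the 0-1 loss, polynomial statistical query complexity is possible exactly when no row is a convex combination of the others. Unbiased estimators exist only in the case $\tau=1$. The lower bounds extend to general argmax linear classifiers, while the algorithm needs one-versus-rest separability.

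**Keywords:** class-conditional label noise, cost-sensitive learning, partial labels, statistical queries, Tukey depth

## 1. Introduction

Observed labels are often a random function of the true class. An annotator may confuse neighboring categories, report a set of candidates, or answer only one question about an example. Each of these processes is described by a noise matrix $H$, whose row $h_y$ is the distribution of the observed label in class $y$.

For two classes, Natarajan et al. (2018) gave two ways of correcting such noise. One replaces the loss by an unbiased estimator, and the other attaches costs to the noisy labels. They proposed multiclass problems, partial labels and reject options as further directions. The first method extends to these settings when the rows of $H$ are linearly independent. That condition fails whenever there are fewer observed symbols than classes. It also fails for simple square matrices, such as four classes on a cycle with each label moved to either neighbor with probability $1/4$.

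The difficulty with singular matrices is computational. If the rows are distinct, a linear classifier $f$ can be learned from few examples by least squares, fitting $h_{f(x)}$ to the indicator vector of the noisy label. Yet Diakonikolas, Ma, Ren and Tzamos (2025) exhibited a singular matrix with three classes for which statistical query (SQ) learners need superpolynomial resources. This raises two questions. Does efficient learning require unbiased estimators? If not, which property of $H$ governs its cost?

We answer both for one-versus-rest linear classifiers. Suppose that the noisy labels in some region have distribution $m$. The *value* $v(m)$ is the smallest risk that can be guaranteed there from $m$ alone. The *depth* of $m$ is the least number of rows cut off by a hyperplane that contains $m$ and contains no row. Regions of high value must be subdivided, and depth turns out to be the exponent of the work needed to subdivide them.

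Our main results, for fixed and known noise and cost matrices, are as follows.

1. Let $\tau$ be the largest depth of a point with $v(m)>\lambda$. Risk $\lambda+\varepsilon$ can be reached in time $d^{O(\tau)}$, times a polynomial in $1/\varepsilon$ and in the logarithm of the inverse margin (Theorem 7).
2. For small fixed $\varepsilon$ and small margins, an SQ learner that reaches this risk with $Q$ queries of tolerance $\alpha$ needs $Q/\alpha^2\ge d^{\tau-\delta}$, for every fixed $\delta>0$ (Theorem 11).
3. The best risk that can be guaranteed with polynomial SQ complexity is therefore $\max_y v(h_y)$, up to an arbitrarily small constant (Corollary 12).
4. For the 0-1 loss, convex position of the rows takes the place of linear independence (Corollary 13). In particular, three observed symbols suffice for any fixed number of classes.

Section 2 reviews earlier work and Section 3 defines value and depth. Section 4 develops the algorithm and Section 5 the lower bound. Section 6 gives consequences and examples.

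## 2. Related Work

Random classification noise was introduced by Angluin and Laird (1988), and statistical queries by Kearns (1998). Multiclass methods for invertible noise include those of Louche and Ralaivola (2015), Patrini et al. (2017) and van Rooyen and Williamson (2018). Other noise-tolerant algorithms for multiclass linear classifiers restrict the instance distribution, for example to a Gaussian (Diakonikolas, Iakovidis, Kane and Zarifis, 2025; Diakonikolas, Iakovidis and Ma, 2026). The former work also proves SQ lower bounds for partial labels. Our separability condition is called strong linear separability by Beygelzimer et al. (2019).

The closest result is that of Diakonikolas, Ma, Ren and Tzamos (2025). In their hard instances one row is a mixture of the others, which is the case of infinite depth. The classes occupy interleaved thin slabs, and the mixed class occupies the tails. We reuse this idea, which builds on Diakonikolas, Kane and Stewart (2017) and Nasser and Tiegel (2022). At finite depth no class can occupy the tails. We handle them with hidden pointers of limited independence, in the spirit of the lower bounds of Feldman, Perkins and Vempala (2015). To our knowledge, the distribution-free algorithm for singular matrices, the finite-depth lower bounds and the resulting characterization are new.

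Two components of the algorithm adapt known tools. Lemma 4 uses rescaling, as in Dunagan and Vempala (2004). Lemma 5 is a vector-valued form of boosting by branching programs (Mansour and McAllester, 2002; Kalai and Servedio, 2005). Together they give Lemma 6, a variant of the theorem of Diakonikolas, Gouleakis and Tzamos (2019) on Massart noise. We include proofs so that both bounds are established in the same model.

## 3. Preliminaries

Let $D$ be a distribution on $\mathbb R^d\setminus\{0\}$ and let $c(x)\in[k]$ be the clean label of $x$. We assume *one-versus-rest separability with margin* $\gamma\in(0,1]$. That is, there are nonzero vectors $w_1,\dots,w_k$ such that, almost surely and for every $y$,

$$|\langle w_y,x\rangle|\ge\gamma\|w_y\|\|x\|,\qquad \langle w_y,x\rangle>0\iff c(x)=y .$$

### 3.1 Class-conditional Noise

The matrix $H$ has $k$ rows $h_y$, each a probability vector on $[r]$. A noisy example is a pair $(X,\tilde Y)$ with $X\sim D$ and, given $X$, $\tilde Y\sim h_{c(X)}$. We write $K=\operatorname{conv}\{h_1,\dots,h_k\}$.

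A statistical query of tolerance $\alpha$ submits $\psi:\mathbb R^d\times[r]\to[-1,1]$ and receives $\mathbb E\,\psi(X,\tilde Y)$ up to an arbitrary error of at most $\alpha$. With high probability, $Q$ such queries can be answered from $O(Q\alpha^{-2}\log(2Q))$ noisy examples.

### 3.2 Cost-sensitive Classification

Fix a finite set $\mathcal A$ of actions and costs $L:\mathcal A\times[k]\to[0,1]$. The risk of a possibly randomized predictor $f$ is measured on clean labels:

$$R(f)=\mathbb E\,L(f(X),c(X)).$$

For $m\in K$, define the **value**

$$v(m)=\max_{q\ge0,\ qH=m}\ \min_{a\in\mathcal A}\ \sum_y q_yL(a,y).$$

Every feasible $q$ is a probability vector. The value is attained by loss estimators that are allowed to be biased upwards.

**Lemma 1** *There are finitely many pairs $(p_i,u_i)$, with $p_i$ a distribution on $\mathcal A$ and $u_i\in\mathbb R^r$, such that*

$$\langle u_i,h_y\rangle\ge\sum_a p_i(a)L(a,y)\ \text{ for all } y,\qquad v(m)=\min_i\langle u_i,m\rangle\ \text{ on }K.$$

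**Proof** The dual of the linear program defining $v(m)$ minimizes $\langle u,m\rangle$ over the pairs $(p,u)$ satisfying the displayed inequalities. This polyhedron does not depend on $m$. It is the sum of a polytope and a cone, so every finite minimum is attained at a vertex of the polytope. ∎

### 3.3 Depth

Call $u\in\mathbb R^r$ a *cut* at $m\in K$ if $\langle u,m\rangle=0$ and $\langle u,h_y\rangle\ne0$ for all $y$. Define

$$\operatorname{depth}(m)=\min_{\text{cuts }u}\#\{y:\langle u,h_y\rangle>0\}.$$

If $m$ is a row, there is no cut and the depth is $\infty$. Otherwise cuts are dense in $m^\perp$, and this is the halfspace depth of Tukey (1975). It then lies between $1$ and $k/2$, since $-u$ is a cut whenever $u$ is. For a target risk $\lambda\ge0$, put

$$\tau(\lambda)=\max\{\operatorname{depth}(m):m\in K,\ v(m)>\lambda\},$$

with $\tau(\lambda)=0$ if there is no such $m$.

**Lemma 2** *If $m\in K$ is not a row and $T\subseteq[k]$ has $|T|<\operatorname{depth}(m)$, then $m\in\operatorname{conv}\{h_y:y\notin T\}$.*

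**Proof** Affine functions on probability vectors are linear. If the claim failed, separation would therefore give $u\perp m$ with $\langle u,h_y\rangle<0$ for all $y\notin T$. A small perturbation within $m^\perp$ is a cut that is positive on at most $|T|$ rows. ∎

**Notation.** The quantities $H$, $L$ and $\lambda$ are fixed and known. Constants may depend on them, except that $O(\cdot)$ and $\Theta(\cdot)$ in an exponent hide absolute constants. Unmarked norms are Euclidean. Time is counted in arithmetic operations on real numbers.

## 4. Approach of Label-dependent Costs

A cut assigns the signed cost $u_z$ to the noisy label $z$. The conditional expected cost $\langle u,h_{c(x)}\rangle$ is positive exactly when $c(x)$ lies in some set $S$ of classes. The positive halfspaces of different classes are disjoint on the support of $D$, so

$$\operatorname{sign}\langle u,h_{c(x)}\rangle=\operatorname{sign}\Big(-\prod_{y\in S}\langle -w_y,x\rangle\Big).\tag{1}$$

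The right side is a halfspace in $x^{\otimes|S|}$ with margin at least $\gamma^{|S|}$. A shallow cut thus produces a binary problem of moderate dimension. We first show that the expected costs can be kept away from zero.

**Lemma 3** *Let $1\le\tau=\tau(\lambda)<\infty$. There is $c_0>0$ such that every $m\in K$ with $v(m)>\lambda$ has a cut $u\in[-1,1]^r$ that is positive on at most $\tau$ rows and satisfies $|\langle u,h_y\rangle|\ge c_0(v(m)-\lambda)$ for all $y$.*

**Proof** Call $S\subseteq[k]$ feasible if $|S|\le\tau$ and some $u_S$ has $\langle u_S,h_y\rangle\ge1$ on $S$ and $\langle u_S,h_y\rangle\le-1$ off $S$. Let $B_S$ be the polytope of $u\in[-1,1]^r$ with $\langle u,h_y\rangle\ge0$ on $S$ and $\langle u,h_y\rangle\le0$ off $S$. Define

$$g(m)=\max_{S\text{ feasible}}\ \min\Big\{\max_{u\in B_S}\langle u,m\rangle,\ \max_{u\in B_S}\langle -u,m\rangle\Big\}\in[0,1].$$

If $v(m)>\lambda$, a cut attaining the depth lies, after scaling, in the interior of $B_S$ for a feasible $S$. Hence $g(m)>0$.

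Both $g$ and $(v-\lambda)_+$ are continuous and piecewise affine. Triangulate $K$ so that both are affine on every simplex. Comparing them at the finitely many vertices gives $g\ge c_1(v-\lambda)_+$ on $K$ for some $c_1>0$.

Now let $S$ attain $g(m)$, and let $C_1$ be the largest of the norms $\|u_{S'}\|_\infty$. By convexity, $\langle u',m\rangle$ takes every value in $[-g(m),g(m)]$ as $u'$ ranges over $B_S$. We can therefore choose $u'\in B_S$ so that

$$u=\tfrac12\big(g(m)u_S/C_1+u'\big)$$

is orthogonal to $m$. This vector lies in $[-1,1]^r$, has sign pattern $S$, and satisfies $|\langle u,h_y\rangle|\ge g(m)/(2C_1)$. ∎

Such a cut can be found by solving one linear program of constant size for each $S$.

### 4.1 Finding a weak correlation

We say that a function $g$ of the instance is *accessible* if $\mathbb E[g\psi]$ can be estimated by statistical queries for every $[-1,1]$-valued function $\psi$ of the instance. The coordinates of $h_{c(x)}$ are accessible, since they are the conditional probabilities of the noisy labels.

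**Lemma 4** *Let $X\in\mathbb R^n$ have margin at least $\Gamma$ with respect to an unknown vector $W$. Let $g$ be accessible, with $g\cdot\operatorname{sign}\langle W,X\rangle\ge\kappa>0$. An SQ algorithm finds a $[-1,1]$-valued function $\phi$ with*

$$\mathbb E[g\phi]\ge\sigma:=\kappa/(60n^{5/2}).$$

*Its running time and inverse tolerance are polynomial in $n$, $1/\kappa$ and $\log(2/\Gamma)$.*

**Proof** Maintain an invertible matrix $A$, initially the identity. Let $\hat X$ and $\hat W$ be the unit vectors in the directions of $AX$ and $A^{-\top}W$.

Estimate each coordinate of $\mathbb E[g\hat X]$ within $\sigma$. If some estimate has magnitude at least $2\sigma$, return the corresponding $\pm\hat X_i$. Otherwise

$$\kappa\,\mathbb E|\langle\hat W,\hat X\rangle|\le\langle\hat W,\mathbb E[g\hat X]\rangle\le3\sigma\sqrt n,$$

so $\mathbb E|\langle\hat W,\hat X\rangle|\le\beta:=1/(20n^2)$.

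In that case estimate each vector $z_i=\mathbb E[\hat X_i\hat X]$ within distance $\beta$. All these vectors satisfy $|\langle\hat W,z_i\rangle|\le\beta$. One of them has norm at least $1/n$, because $\sum_i\mathbb E\hat X_i^2=1$. Let $e$ be the direction of the longest estimate and let $i$ be its index. Then

$$|\langle\hat W,e\rangle|\le4n\beta,\qquad \mathbb E|\langle e,\hat X\rangle|\ge\langle e,z_i\rangle\ge\frac1n-2\beta\ge\frac1{2n}.$$

Replace $A$ by $(I-ee^\top/2)A$ and repeat.

The update multiplies $\|AX\|^2$ by $1-\frac34\langle e,\hat X\rangle^2$, and it multiplies $\|A^{-\top}W\|^2$ by $1+3\langle e,\hat W\rangle^2$. Hence the potential

$$\mathbb E\log\frac{\|AX\|^2\,\|A^{-\top}W\|^2}{\langle W,X\rangle^2}$$

falls by at least $3/(16n^2)-48n^2\beta^2>1/(15n^2)$. It starts at no more than $2\log(1/\Gamma)$ and is nonnegative by Cauchy–Schwarz. So there are at most $30n^2\log(1/\Gamma)$ updates. ∎

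### 4.2 Splitting and merging

Let $F$ have accessible coordinates and take values in the unit ball of $\mathbb R^s$. A *cell* is a $[0,1]$-valued function $\omega$ of the instance. Its mass is $\mathbb E\,\omega$, and $D_\omega$ is $D$ reweighted by $\omega$. Write $m_\omega=\mathbb E_{D_\omega}F$. A *partition* is a finite family of cells summing to one. A query to $D_\omega$ reduces to two queries to $D$, with tolerance smaller in proportion to the mass.

A *$\sigma$-splitter* is a procedure that, given a cell, either accepts it or returns a $[-1,1]$-valued $\phi$ with

$$\|\mathbb E_{D_\omega}[(F-m_\omega)\phi]\|\ge\sigma .$$

**Lemma 5** *Let $\sigma,\varepsilon\in(0,1)$. For some $B=(2s/(\sigma\varepsilon))^{O(s)}$, one can construct a partition into at most $B$ cells whose accepted cells have total mass at least $1-\varepsilon$. The construction makes at most $B$ calls to a $\sigma$-splitter, on cells of mass at least $1/B$, and at most $B$ other queries, of tolerance $1/B$.*

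**Proof** Put $\theta^2=\varepsilon\sigma^2/64$. Take a $\theta$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(2s/\theta)^{O(s)}$, and put $\mu=\theta^2/(6|\mathcal N|)$. Estimate masses within $\mu$. Call a cell *light* if its estimate is below $2\mu$, and *heavy* otherwise. There will never be more than $2|\mathcal N|$ cells, so the light cells have total mass at most $\theta^2$.

Start with one cell and track the potential

$$\Psi=\sum_\omega\mathbb E\big[\omega\|F-m_\omega\|^2\big]\in[0,1].$$

In each round, call the splitter on every heavy cell. Stop if the cells for which it returns a function have total estimated mass at most $\varepsilon/2$. The mass not accepted is then at most $\varepsilon/2+2\theta^2\le\varepsilon$.

Otherwise these cells have true mass at least $\varepsilon/4$. Replace each of them by the two cells $\omega(1\pm\phi)/2$. Let $z=\mathbb E_{D_\omega}[(F-m_\omega)\phi]$. Predicting $m_\omega\pm z$ on the two new cells lowers the squared error by $(\mathbb E\,\omega)\|z\|^2$, and their true means do at least as well. Thus $\Psi$ falls by at least $\varepsilon\sigma^2/4$.

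Next estimate the masses and means again. Assign each heavy cell to a net point within $2\theta$ of its mean, and assign light cells arbitrarily. Merge the cells assigned to the same point. At most $|\mathcal N|$ cells remain, and $\Psi$ rises by at most

$$\sum_\omega(\mathbb E\,\omega)\,\|m_\omega-\text{assigned point}\|^2\le4\theta^2+4\theta^2=\varepsilon\sigma^2/8 .$$

Hence the procedure stops after at most $8/(\varepsilon\sigma^2)$ full rounds. ∎

The cells can be evaluated at a point by one pass through the rounds, which evaluates each returned $\phi$ once.

We will use Lemma 5 twice. The first use has $s=1$ and makes the correlation independent of the dimension. This keeps $r$ out of the exponent of $d$.

**Lemma 6** *Let $X$, $W$ and $\Gamma$ be as in Lemma 4. Let $F$ be accessible, with $\kappa\le F\cdot\operatorname{sign}\langle W,X\rangle\le1$. An SQ algorithm finds a $[-1,1]$-valued $\phi$ with $\mathbb E[F\phi]\ge\kappa/8$. Its running time and inverse tolerance are polynomial in $n$, $1/\kappa$ and $\log(2/\Gamma)$.*

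**Proof** Given a cell, estimate $m_\omega$ within $\kappa/4$. If the estimate has magnitude at least $\kappa/2$, accept the cell and record the sign $s_\omega$ of the estimate. Then $s_\omega m_\omega\ge\kappa/4$.

Otherwise $|m_\omega|\le3\kappa/4$. Lemma 4 then applies under $D_\omega$ to $g=F-m_\omega$, with $\kappa/4$ in place of $\kappa$. This $g$ is accessible, since $\mathbb E[g\psi]=\mathbb E[F\psi]-\mathbb E F\,\mathbb E\psi$ under $D_\omega$.

We have described a splitter. Apply Lemma 5 with $s=1$ and $\varepsilon=1/2$, and return $\phi=\sum_{\omega\text{ accepted}}s_\omega\,\omega$. ∎

### 4.3 The learning algorithm

**Theorem 7** *Suppose that $\tau=\tau(\lambda)<\infty$, and let $\varepsilon\in(0,1)$. For every distribution that is one-versus-rest separable with margin $\gamma$, an SQ algorithm finds a randomized predictor $f$ with $R(f)\le\lambda+\varepsilon$. Its running time, number of queries and inverse tolerance, and the time to evaluate $f$ or a query, are at most*

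$$C\,d^{O(\tau)}\,\varepsilon^{-O(r)}\,\big(\log(2/\gamma)\big)^{O(1)}.$$

*The same bound holds for learning from noisy examples with probability at least $2/3$.*

**Proof** Let $F(x)=h_{c(x)}$. We construct a splitter. Given a cell, estimate $m_\omega$ and project the estimate onto $K$. This gives $\hat m\in K$ with $\|\hat m-m_\omega\|_1\le c_2\varepsilon$, where $c_2$ is a sufficiently small constant.

If $v(\hat m)\le\lambda+\varepsilon/4$, accept the cell. Attach to it the mixed action $p_i$ that attains $v(\hat m)$ in Lemma 1. The risk of this action under $D_\omega$ is at most $\langle u_i,m_\omega\rangle\le\lambda+\varepsilon/2$.

Otherwise take the cut $u$ at $\hat m$ given by Lemma 3, and put $\kappa=c_0\varepsilon/4$. By (1), Lemma 6 applies under $D_\omega$ to $\langle u,F\rangle$, with $n\le d^\tau$ and $\Gamma=\gamma^\tau$. It returns $\phi$ with $\mathbb E_{D_\omega}[\langle u,F\rangle\phi]\ge\kappa/8$. Since $|\langle u,m_\omega\rangle|\le c_2\varepsilon\le\kappa/16$ and $\|u\|\le\sqrt r$,

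$$\|\mathbb E_{D_\omega}[(F-m_\omega)\phi]\|\ge\frac{\kappa}{16\sqrt r}.$$

Apply Lemma 5 with $s=r$ and accuracy $\varepsilon/2$. On input $x$, the predictor selects cell $\omega$ with probability $\omega(x)$. It plays the attached action if the cell was accepted, and any action otherwise. Its risk is at most $\lambda+\varepsilon/2+\varepsilon/2$.

Here $B\le C\varepsilon^{-O(r)}$ does not depend on $d$. Multiplying by the cost of Lemma 6 gives the stated bound. ∎

## 5. A Matching Lower Bound

We now build a distribution on which the noisy label appears to have law $m$ everywhere. The clean class is encoded by a tiny shift of a hidden linear measurement. A polynomial of low degree can recognize the shift only if the measurement lies outside its tails. A class whose measurement lies in the tails is therefore unavailable. Hidden pointers will ensure that fewer than $\operatorname{depth}(m)$ classes are ever unavailable, so by Lemma 2 the remaining classes can always produce $m$.

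### 5.1 Three ingredients

**Lemma 8** *Consider finitely many probability spaces, each with a bad event. Suppose that the probabilities $p_l$ of these events satisfy $\sum_lp_l\le1$. For every integer $j\ge0$ there is a joint distribution under which any $j$ coordinates have the product law and at most $j$ coordinates are bad. With probability at least $1-\sum_lp_l$, none is bad.*

**Proof** Write $p_S=\prod_{l\in S}p_l$. For $|S|\le j$, let the set $T$ of bad coordinates equal $S$ with probability

$$\sum_{S'\supseteq S,\ |S'|\le j}(-1)^{|S'\setminus S|}p_{S'}=p_S\,(1-e_1+e_2-\dots\pm e_{j-|S|}).$$

Here $e_i$ is the $i$th elementary symmetric polynomial in $(p_l)_{l\notin S}$. Since $e_{i+1}\le e_1e_i\le e_i$, the bracket is at least $1-e_1\ge0$. Möbius inversion gives $P(S\subseteq T)=p_S$ for $|S|\le j$, and in particular total mass one. Given $T$, draw the coordinates independently, each conditioned to be bad or good as $T$ prescribes. ∎

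Let $G_\nu$ be the Gegenbauer polynomials of the sphere $\mathbb S^{N-1}$, normalized by $G_\nu(1)=1$. They are orthogonal for the law of one coordinate of a uniform point. We use two classical facts (Müller, 1966).

- Averaging a spherical harmonic of degree $\nu$ over $\{x:\langle w,x\rangle=t\}$ gives $G_\nu(t)$ times its value at $w$.
- $G_\nu(t)=\mathbb E\,(t+\mathrm i\sqrt{1-t^2}\,U)^\nu$, where $U$ is one coordinate of a uniform point on $\mathbb S^{N-2}$.

The second fact gives $|G_\nu|\le1$ on $[-1,1]$, and hence $|G_\nu'|\le\nu^2$ by Markov's inequality for polynomials. It also gives $|G_\nu(t)|\le\mathbb E(t^2+U^2)^{\nu'/2}$ whenever $0\le\nu'\le\nu$.

For vectors of fixed length, write $G_\nu(t)=\prod_lG_{\nu_l}(t_l)$ and $|\nu|=\sum_l\nu_l$. If all $|t_l|=O(N^{-1/2})$, then for each fixed integer $\ell$, uniformly in $\nu$,

$$|G_\nu(t)|=O(N^{-\ell/2})\quad\text{whenever }|\nu|\ge\ell.\tag{2}$$

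**Lemma 9** *Fix integers $\ell\ge5$ and $M\ge2$. For all large $N$ there is a distribution $\mu$ on $\ell$ real nodes with the following properties.*

1. *$\mathbb E_\mu G_\nu=0$ for $1\le\nu\le\ell$.*
2. *The nodes have magnitude $O(N^{-1/2})$ and are $\Omega(N^{-1/2})$ apart.*
3. *A set of at most $b=\lfloor1+(105M)^{1/8}\sqrt\ell\rfloor$ nodes, called central, has mass at least $1-1/M$.*

**Proof** Take the Gauss quadrature for the law of one coordinate. It is exact through degree $2\ell-1$, which gives the first property. It also gives $\mathbb E_\mu(\sqrt N\,t)^8\le105$. So the nodes with $\sqrt N|t|\le(105M)^{1/8}$ have mass at least $1-1/M$.

As $N\to\infty$, the moments of the rescaled coordinate tend to Gaussian moments. The rescaled nodes therefore tend to the zeros of the Hermite polynomial $\mathrm{He}_\ell$. The function $\mathrm{He}_\ell(x)e^{-x^2/4}$ solves $f''+(\ell+\frac12-\frac{x^2}4)f=0$. By Sturm comparison, its zeros are at least $\pi/\sqrt{\ell+1/2}>2/\sqrt\ell$ apart. The remaining claims follow. ∎

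Now let $\Omega$ be a product of a fixed number of *sphere blocks* $\mathbb S^{N-1}$ and *pointer blocks* $\mathbb Z_M^n$. A secret $\theta$ consists of a uniform unit vector for each sphere block and a uniform index in $[n]$ for each pointer block, all independent. The *reading* of a sphere block is its inner product with the secret vector. The reading of a pointer block is its entry at the secret index.

Let $(t,J,V)$ be a finitely supported random triple, where $t$ and $J$ list sphere and pointer readings and $V$ is a label. Under $P_\theta$, draw this triple, draw $x\in\Omega$ uniformly subject to these readings, and output $(x,V)$. Under $P_0$, the point $x$ is uniform and independent of $V$. Write $\chi_s(J)=\exp(2\pi\mathrm i\langle s,J\rangle/M)$, and let $\|s\|_0$ be the number of nonzero entries of $s$.

**Lemma 10** *For every measurable $[-1,1]$-valued function $\psi$,*

$$\Big(\mathbb E_\theta\big|\mathbb E_{P_\theta}\psi-\mathbb E_{P_0}\psi\big|^2\Big)^{1/2}\le\sum_z\sum_s n^{-\|s\|_0/2}\sup_{\nu:(\nu,s)\ne(0,0)}\Big|\mathbb E\big[1_{\{V=z\}}G_\nu(t)\chi_s(J)\big]\Big| .$$

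**Proof** Fix $z$ and expand $\psi(\cdot,z)$ in characters of the pointer blocks. Conditioning on the pointer readings removes every character that is not supported on the secret indices $i$. What remains is $\sum_s\chi_s(J)\psi_{s,i}$, where $\psi_{s,i}$ is a function of the sphere blocks.

For fixed $s$, different choices of the indices on the support of $s$ select different characters. Parseval's identity therefore gives $\mathbb E_i\|\psi_{s,i}\|_{L^2}^2\le n^{-\|s\|_0}$.

Next condition on the sphere readings and average over $(t,J)$ on the event $V=z$. This multiplies the degree-$\nu$ harmonic component of $\psi_{s,i}$ by $\mathbb E[1_{\{V=z\}}G_\nu(t)\chi_s(J)]$, and evaluates it at the secret vectors. Distinct components are orthogonal as functions of those vectors.

The terms with $(\nu,s)=(0,0)$ add up to $\mathbb E_{P_0}\psi$. The triangle inequality over $z$ and $s$ completes the proof. ∎

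### 5.2 The hard distributions

**Theorem 11** *Fix $m\in K$, a positive integer $j\le\operatorname{depth}(m)$, and $\delta\in(0,1)$. There is a constant $C$ for which the following holds for all large $d$. Suppose that a possibly randomized SQ algorithm makes at most $Q\ge1$ queries of tolerance $\alpha$. Suppose that it reaches risk at most $v(m)-\delta$ with probability at least $2/3$ on every distribution in $\mathbb R^d$ that is one-versus-rest separable with margin $d^{-C}$. Then*

$$Q/\alpha^2\ge d^{\,j-\delta}.$$

**Proof** Let $q$ attain $v(m)$. Take a multiple $\ell\ge5$ of $j$, put $M=\lceil2k\ell/\delta\rceil$, and take $\mu$ and $b$ from Lemma 9. Since $b=O(\ell^{5/8})$, we can fix $\ell$ so large that

$$\frac{\ell}{\ell/j+2kb}>j-\frac\delta2.\tag{3}$$

From now on only $N$ grows. Put $n=N^{\ell/j}$ and $\xi=N^{-\ell}$.

Every sphere reading will be a node shifted by one of $0,\xi,\dots,k\xi$. For large $N$, distinct possible readings are at least $\xi$ apart. For a set $E$ of possible readings, define

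$$p_E(t)=-\prod_{e\in E}\big((t-e)^2-\xi^2/4\big).$$

At a possible reading, $p_E$ is positive exactly when the reading belongs to $E$, and $|p_E|\ge(\xi/2)^{2|E|}$.

*Construction when $m$ is not a row.* Give each class $y$ one pointer block and $M$ sphere blocks indexed by $\mathbb Z_M$. Generate readings and labels in four steps.

1. Independently for each $y$, draw $(t^\circ_{y,l})_l$ using Lemma 8, with the noncentral nodes as bad events. These readings are $\ell$-wise independent with marginal $\mu$, and at most $\ell$ of them are noncentral.
2. Given $t^\circ$, call $y$ *blocked* if $t^\circ_{y,J_y}$ is noncentral. For uniform pointers, the blocking probabilities sum to at most $k\ell/M\le\delta/2$. Use Lemma 8 to draw $J$ so that any $j-1$ pointers are independent and uniform, and the set $T$ of blocked classes has size at most $j-1$.
3. By Lemma 2 there is a distribution $q^T$ on $[k]\setminus T$ with $q^TH=m$. Take $q^\emptyset=q$. Draw $Y\sim q^T$ and then $\tilde Y\sim h_Y$.
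4. Obtain $t$ from $t^\circ$ by adding $\xi$ to the single reading $t^\circ_{Y,J_Y}$.

Let $E$ be the set of central nodes shifted by $\xi$. The class $Y$ is not blocked, so $p_E(t_{y,J_y})>0$ exactly when $y=Y$.

Let $x'_y$ be the pointer block of class $y$, with secret index $i_y$. Let $x_{y,l}$ be its sphere blocks, with secret vectors $w_{y,l}$. Then

$$p_E(t_{y,J_y})=\sum_{l}1_{\{x'_{y,i_y}=l\}}\;p_E(\langle w_{y,l},x_{y,l}\rangle).$$

This is a linear function of the products of an indicator $1_{\{x'_{y,i}=l\}}$ and a monomial of degree at most $2b$ in $x_{y,l}$. There are $O(nN^{2b})$ such features, and they do not depend on the secret.

*Construction when $m=h_{y_0}$.* Use one sphere block and no pointers. Draw $t^\circ\sim\mu$. If it is central, draw $Y\sim q$ and set $t=t^\circ+Y\xi$. Otherwise set $Y=y_0$ and $t=t^\circ$. Then draw $\tilde Y\sim h_Y$.

Let $E_y$ be the set of central nodes shifted by $y\xi$. Each class $y\ne y_0$ is separated from the rest by $p_{E_y}$. The class $y_0$ is separated by $-p_E$, where $E=\bigcup_{y\ne y_0}E_y$. These polynomials are linear in the $O(N^{2kb})$ monomials of degree at most $2kb$.

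*Dimension and margin.* In both cases, every secret defines a one-versus-rest separable distribution with noise matrix $H$ on $O(N^{\ell/j+2kb})$ features. Choose $N=\Theta(d^{1/(\ell/j+2kb)})$ so that there are at most $d$ features, and pad with zeros. By (3),

$$N^\ell=\Omega(d^{\,j-\delta/2}).$$

The feature vectors and coefficient vectors have norms polynomial in $N$. The separating functions have magnitude at least $(\xi/2)^{2kb}$. So the margin is at least $d^{-C}$ for a constant $C$.

*Noisy labels reveal little.* In both cases, the conditional law of $\tilde Y$ given $(t^\circ,J)$ is $m$. Consider

$$\mathbb E\big[1_{\{\tilde Y=z\}}G_\nu(t)\chi_s(J)\big]\tag{4}$$

with $(\nu,s)\ne(0,0)$ and $\|s\|_0<j$.

If $|\nu|>\ell$, then (4) is $O(N^{-\ell/2})$ by (2). If $|\nu|\le\ell$, replacing $t$ by $t^\circ$ changes (4) by at most $\ell^2\xi$ and leaves $m_z\,\mathbb E[G_\nu(t^\circ)\chi_s(J)]$. This last expectation vanishes. For $s\ne0$, the reason is that the pointers involved are independent and uniform given $t^\circ$. For $s=0$, it follows from $\ell$-wise independence and Lemma 9.

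The terms of Lemma 10 with $\|s\|_0\ge j$ carry a factor of at most $n^{-j/2}=N^{-\ell/2}$. Taking $V=\tilde Y$, we conclude that every query satisfies

$$\mathbb E_\theta\big|\mathbb E_{P_\theta}\psi-\mathbb E_{P_0}\psi\big|^2=O(N^{-\ell}).\tag{5}$$

*The learner fails.* Suppose that $Q/\alpha^2<d^{\,j-\delta}$. Fix the learner's random bits and answer its queries according to $P_0$. This determines at most $Q$ queries and an output $f_0$, none of which depends on $\theta$. By (5) and Chebyshev's inequality, all the answers are valid for $P_\theta$ except with probability

$$O(Q\alpha^{-2}N^{-\ell})=O(d^{-\delta/2})$$

over $\theta$. An oracle that returns the $P_0$ answer whenever it is valid thus makes the learner output $f_0$ with probability $1-o(1)$.

Finally apply Lemma 10 with $V=Y$ and $\psi(x,y)=\mathbb E\,L(f_0(x),y)$. By (2), its right side is $O(N^{-1/2}+n^{-1/2})=o(1)$. In both constructions $P(Y=y)\ge(1-\delta/2)q_y$ for every $y$. Under $P_0$ the action is independent of $Y$, so

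$$\mathbb E_{P_0}\psi\ge(1-\delta/2)\,v(m)\ge v(m)-\delta/2 .$$

Hence $R(f_0)>v(m)-\delta$ with probability $1-o(1)$ over $\theta$. These bounds are uniform in the learner's random bits. Averaging over them gives a secret on which the learner succeeds with probability $o(1)$, a contradiction. ∎

The small margin is part of this statement. The theorem concerns algorithms whose cost depends mildly on the margin, as in Theorem 7. It does not exclude running time polynomial in $1/\gamma$.

## 6. Consequences and Examples

Define the SQ complexity as the least possible value of $\max\{Q,1/\alpha\}$. In this section we take $\gamma=2^{-d}$, so that both theorems apply.

**Corollary 12** *For one-versus-rest separable distributions, the following hold.*

1. *If $1\le\tau(\lambda)<\infty$, then for every sufficiently small fixed $\varepsilon>0$, the SQ complexity of reaching risk $\lambda+\varepsilon$ is $d^{\Theta(\tau(\lambda))}$.*
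2. *Let $\lambda^*=\max_yv(h_y)$. Risk $\lambda^*+\varepsilon$ can be reached in time polynomial in $d$ and $1/\varepsilon$. Reaching any fixed risk below $\lambda^*$ has superpolynomial SQ complexity.*

**Proof** For the first claim, combine Theorem 7 with Theorem 11 at a point $m$ attaining $\tau(\lambda)$, with $\varepsilon+\delta<v(m)-\lambda$.

For the second, a point with $v(m)>\lambda^*$ is not a row, so $\tau(\lambda^*)\le k/2$ and Theorem 7 applies. A row attaining $\lambda^*$ has infinite depth, so Theorem 11 applies to it with every $j$. ∎

**Corollary 13** *Consider the 0-1 loss with $k\ge2$ one-versus-rest separable classes. Arbitrarily small error can be reached with polynomial SQ complexity if and only if no row of $H$ is a convex combination of the other rows. In that case it can be reached in polynomial time, and the exponent $\tau=\tau(0)$ satisfies*

$$\lceil k/\rho\rceil\le\tau\le\min\{\lfloor k/2\rfloor,\ k-\rho+1\},\qquad\rho=\operatorname{rank}H .$$

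*In particular, $\tau=1$ exactly when every loss has an unbiased estimator.*

**Proof** Here $v(m)=\max_{qH=m}(1-\max_yq_y)$. So $v(h_y)=0$ exactly when $h_y$ is not a convex combination of the other rows. Corollary 12 gives the equivalence and the running time. When the condition holds, $\tau$ is the largest depth of a point of $K$ that is not a row.

For such a point $m$, choose $\rho-1$ rows that together with $m$ form a basis of the row space. Choose $u\perp m$ with inner product $-1$ on these rows, and perturb it to a cut. This shows that $\tau\le k-\rho+1$. We have already noted that $1\le\tau\le k/2$.

For the lower bound we may assume $k>\rho$. The theorem of Tverberg (1966) states that any $(j-1)\rho+1$ points in affine dimension $\rho-1$ can be divided into $j$ sets whose convex hulls meet. Take $j=\lceil k/\rho\rceil\ge2$ and a common point $m$. It is not a row, since the rows are distinct vertices of $K$. Every cut at $m$ is positive on some row from each set, so $\tau\ge j$.

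Finally, a loss vector in $\mathbb R^k$ has an unbiased estimator exactly when it equals $Hu$ for some $u$. This holds for all loss vectors exactly when $\rho=k$. ∎

Table 1 lists some examples. In the third and fourth, the depth is attained at the center, where every cut separates each antipodal pair. In the last, the uniform class distribution gives $v(h_2)=2/3$. No SQ learner of polynomial complexity can then improve on random guessing by a constant.

| Noise process | Unbiased estimators for all losses | $\tau(0)$ |
|---|---|---|
| Linearly independent rows | yes | $1$ |
| Four classes on a cycle, moved to each neighbor with probability $1/4$ | no | $2$ |
| Three symbols, rows forming a regular $k$-gon, $k\ge4$ even | no | $k/2$ |
| Classes are the $k\ge4$ binary strings of a given length; one random position and its bit are revealed | no | $k/2$ |
| Three distinct rows with $h_2=(h_1+h_3)/2$ | no | $\infty$ |

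Table 1: The exponent for the 0-1 loss.

## 7. Conclusions and Future Work

For one-versus-rest linear classifiers, efficient learning from noisy labels does not require unbiased estimators. Label-dependent costs, chosen afresh in each region, reach the best risk available to polynomial SQ learners. They do so with the optimal exponent of the dimension, up to an absolute constant.

We have not settled the corresponding question for general argmax linear classifiers. The lower bounds apply to them, since they include the one-versus-rest classifiers. Identity (1) does not: an argmax region can be an intersection of two halfspaces, which need not have a sign representation of bounded degree (Sherstov, 2013). It also remains open to find the exact constant in the exponent, and to extend the lower bound from statistical queries to all efficient algorithms under a standard hardness assumption.
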